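# A Sharp Threshold for Reconstructing Independent Sparse Gradients from the Sum of Their Quantized Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine what a parameter server can learn from the sum of the messages in federated learning via quantized compressed sensing. Each of $K$ devices holds an independent $N$-dimensional gradient with $S$ non-zero entries on average, and quantizes $M$ common Gaussian projections of it. The server observes the sum in Gaussian noise of fixed variance, or exactly if the quantizer levels lie on a lattice. We let $N\to\infty$ and then $K\to\infty$, with $M$ and $KS$ proportional to $N$. If the non-zero entries are centered and have a bounded density and finite moments, there is a sharp threshold at $M=4KS$ for every fixed monotone quantizer. Below it, the Bussgang approximation is asymptotically exact. For almost every ratio $M/N$, the minimum error in the global gradient equals the positive error of a linear Gaussian model, and no decoder finds a positive fraction of the local gradients. Above it, an exponential-time decoder recovers the global gradient and the unordered list of local gradients with vanishing normalized error. For non-zero entries from a finite alphabet, the threshold is $M=2KS$.

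## I. Introduction

In federated learning, wireless devices train a common model by sending local gradients to a parameter server (PS). These vectors are long, so they are usually sparsified and quantized. The FedQCS framework of Oh, Lee, Jeon and Poor [1] does both: each device projects a sparse gradient with a common Gaussian matrix and quantizes the result entry by entry.

Two reconstruction strategies are proposed in [1]. *Estimate-and-aggregate* decodes every message. *Aggregate-and-estimate* adds the messages of a group and decodes once. The second strategy is cheaper, and a sum is all that the PS receives under secure aggregation [2] or over-the-air computation [3], [4]. To decode the sum, [1] applies the Bussgang decomposition [5] and treats the total distortion as independent Gaussian noise. The distortion is, however, a deterministic function of the gradients and of a known matrix. A better decoder might predict it and remove it. This leaves open how much accuracy is lost by aggregating first, and how many groups are needed.

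Existing results do not settle these questions. The bounds for sparse aggregation in [6] concern a PS that receives each message. The optimal errors in [7] concern a single signal. A sum of quantized projections is also the output of a committee machine, whose hidden units become identifiable at a *specialization* transition [8], [9]. For wide networks, equivalence to a noisy linear model was conjectured in [10]. It was proved in [11] for smooth activations, Gaussian weights and a fixed normalized noise level. Transitions at larger sample sizes are derived heuristically in [12]. In our problem the activation is discontinuous, the weights are sparse, and the normalized noise vanishes. Each measurement then carries about $\frac12\ln K$ nats, as in coin weighing [13]. A central limit theorem controls the sum at scale $\sqrt K$, whereas we must control it at scale one.

We answer both questions for independent gradients with a known prior, in the limit $N\to\infty$ followed by $K\to\infty$. Our contributions are as follows.

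- We prove that a sum of quantized Gaussian projections cannot be predicted accurately from a linear sketch, unless the sketch nearly contains most of the projection directions (Proposition 1).
- We prove that, below the threshold, the aggregate is close in relative entropy per dimension to the Bussgang model, and that the local gradients cannot be found (Theorem 1). This gives the exact minimum error over all decoders at almost every ratio $M/N$ (Theorem 2).
- We construct a decoder whose error vanishes above the threshold (Theorem 3). The threshold is $4KS$ for continuous amplitudes and $2KS$ for a finite alphabet. Dividing it by $M$ gives the critical number of groups (Corollary 1).

These results are information-theoretic. We make no claim about efficient decoding.

*Notation:* $Z$ is a standard normal variable, $\mathbf a\sim\mathcal N(\mathbf 0,\mathbf I_N)$, and $\mathrm{He}_j$ is the $j$-th probabilists' Hermite polynomial. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $\mathcal L(Y)=\sup_x\mathbb P(|Y-x|\le1)$. Positive constants $c,C$ may depend on the model and on fixed auxiliary parameters, but not on $K$ or $N$. The symbol $o_N(1)$ denotes a quantity that vanishes as $N\to\infty$ with $K$ fixed. Asymptotic estimates are asserted for $N\ge N_0(K)$. We write $\overline{\lim}$ for $\limsup_{K}\limsup_{N}$, and $\operatorname{Lim}x_{K,N}=x$ if $\overline{\lim}\,|x_{K,N}-x|=0$.

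## II. System Model

We consider one block in one training round. Fix $\lambda,\delta>0$, and set $S=\lambda N/K$ and $M=\lfloor\delta N\rfloor$.

*Assumption 1:* The local gradients are $\mathbf g_k=S^{-1/2}(X_{k1},\dots,X_{kN})^{\sf T}$. The $X_{kn}$ are independent. Each is zero with probability $1-\lambda/K$ and otherwise has law $P$. The law $P$ has mean zero, variance one and finite moments, and satisfies one of the following conditions.

- **(C)** $P$ has a bounded density. In this case, set $\delta_*=4\lambda$.
- **(D)** $P$ has finite support that excludes zero. In this case, set $\delta_*=2\lambda$.

Case (C) includes the centered Bernoulli Gaussian-mixture priors of [1].

**Operations at the wireless devices:** The matrix $\mathbf A\in\mathbb R^{M\times N}$ has independent $\mathcal N(0,1)$ entries and rows $\mathbf a_m^{\sf T}$. Device $k$ sends $\mathsf Q(\mathbf A\mathbf g_k/\|\mathbf g_k\|)$, with the convention $\mathbf 0/0=\mathbf 0$. The quantizer $\mathsf Q$ is a non-constant, non-decreasing step function with finitely many jumps $\Delta_1,\Delta_2,\ldots>0$. After subtracting a constant, we may assume $\mathbb E\,\mathsf Q(Z)=0$. Define
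$$\gamma=\mathbb E[Z\,\mathsf Q(Z)]>0,\qquad \kappa=\mathbb E[\mathsf Q(Z)^2]/\gamma^2-1>0 .$$
We call $\mathsf Q$ a *lattice* quantizer if all jumps are integer multiples of one number, and denote the largest such number by $\Delta$. One-bit and uniform quantizers are examples.

**Operations at the parameter server:** Let $\mathbf G=[\mathbf g_1,\dots,\mathbf g_K]$. The PS knows $\mathbf A$ and observes
$$y_m=F_{\mathbf G}(\mathbf a_m)+\sigma z_m,\qquad F_{\mathbf G}(\mathbf a)=\sum_{k=1}^K\mathsf Q\Big(\frac{\mathbf a^{\sf T}\mathbf g_k}{\|\mathbf g_k\|}\Big),\tag{1}$$
where the $z_m$ are independent standard normal variables. For equal batch sizes, the weights in [1] are proportional to $\|\mathbf g_k\|$, which tends to one. We use equal weights.

*Assumption 2:* The noise level $\sigma\ge0$ is fixed, and $\sigma>0$ unless $\mathsf Q$ is a lattice quantizer.

The target is the normalized global gradient $\mathbf v=K^{-1/2}\sum_k\mathbf g_k$, for which $\mathbb E\|\mathbf v\|^2=1$. The minimum normalized mean square error is
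$$\mathsf{NMSE}=\mathbb E\big\|\mathbf v-\mathbb E[\mathbf v\mid\mathbf A,\mathbf y]\big\|^2 .$$

**The Bussgang model:** The approximation in [1] replaces $\bar{\mathbf y}=\mathbf y/(\gamma\sqrt K)$ by $\mathbf A\mathbf v+\sqrt\kappa\,\mathbf z$. Let $\sqrt\lambda\,U$ be the sum of a Poisson$(\lambda)$ number of independent draws from $P$. Let $\sqrt N\mathbf v^\circ$ have independent entries distributed as $U$. As $K\to\infty$, the approximation becomes
$$\mathbf y^\circ=\mathbf A\mathbf v^\circ+\sqrt\kappa\,\mathbf z.\tag{2}$$
Consider the function
$$E\mapsto\frac\delta2\ln(\kappa+E)+\sup_{r\ge0}\Big\{I(U;\sqrt r\,U+Z)-\frac{rE}{2}\Big\},\qquad E\in[0,1].\tag{3}$$
We call $(\delta,\kappa)$ *regular* if (3) has a unique minimizer, and denote this minimizer by $\mathcal M_\lambda(\delta,\kappa)$.

We use the linear-channel case of [7, Theorem 2]. For each $\kappa>0$, the pair $(\delta,\kappa)$ is regular for almost every $\delta$. At a regular pair, the minimum mean square error for $\mathbf v^\circ$ in (2) tends to $\mathcal M_\lambda(\delta,\kappa)$.

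This limit is positive, because revealing all other coordinates leaves a scalar Gaussian channel of finite signal-to-noise ratio. Also, $\mathcal M_\lambda$ is continuous on the set of regular pairs. Indeed, the first term of (3) is jointly continuous and the second is lower semicontinuous.

## III. Unpredictability of the Aggregate

Both sides of the threshold rest on the following proposition.

**Proposition 1.** Let $\mathbf O=[\mathbf o_1,\dots,\mathbf o_K]$ have orthonormal columns, with $K\ge2$. Let $V\subset\mathbb R^N$ be any subspace. Put
$$\rho_k=\|\Pi_V\mathbf o_k\|^2,\qquad \boldsymbol\Sigma=\mathbf O^{\sf T}(\mathbf I-\Pi_V)\mathbf O,\qquad d(t)=\max_j|e^{it\Delta_j}-1|,$$
$$\varphi(t)=\big\|\mathbb E[e^{itF_{\mathbf O}(\mathbf a)}\mid\Pi_V\mathbf a]\big\|_{L^2}.$$

(a) If $n$ indices satisfy $\rho_k\le\rho$, where $0<\rho<1$, then $\varphi(t)\le e^{-c\,n\,d(t)^2}$ with $c=c(\mathsf Q,\rho)$.

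(b) If $0<\theta\le K^{-1/2}$ and $\boldsymbol\Sigma$ has $r$ eigenvalues of size at least $\theta^2$, then $\varphi(t)\le2e^{-c\,\theta r\,d(t)^2}$ with $c=c(\mathsf Q)$.

(c) Let $B=K^{-1/2}\big(F_{\mathbf O}(\mathbf a)/\gamma-\sum_k\mathbf o_k^{\sf T}\mathbf a\big)$ be the Bussgang distortion. If $K\to\infty$ and $K^{-1}\sum_k\rho_k\to0$, then $\mathbb E[e^{i\tau B}\mid\Pi_V\mathbf a]\to e^{-\kappa\tau^2/2}$ in $L^2$, uniformly for bounded $\tau$.

The proof uses two known inequalities. Below, $\zeta$ is a circular complex Gaussian variable with $\mathbb E|\zeta|^2=1$.

*Gaussian Brascamp–Lieb inequality* [14, Theorem 1]. Let $\mathbf W$ be a centered real or circular complex Gaussian vector, with covariance at most $\mathbf I$ and variances $\rho_k>0$. Then, for $f_k\ge0$,
$$\mathbb E\prod_kf_k(W_k)\le\prod_k\big(\mathbb Ef_k(W_k)^{1/\rho_k}\big)^{\rho_k}.\tag{4}$$

*Holomorphic hypercontractivity* [15], [16]. Let $b$ be entire with $\mathbb E|b(\zeta)|^2<\infty$. Then
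$$\Lambda_b(\rho)=\big(\mathbb E|b(\sqrt\rho\,\zeta)|^{2/\rho}\big)^\rho$$
is non-decreasing on $(0,1]$. If $\Lambda_b(\rho)=\Lambda_b(1)$ for some $\rho<1$, then $b(z)$ is a multiple of $e^{wz}$ for some $w\in\mathbb C$.

*Proof of Proposition 1:* The Bargmann transform [17] is
$$\mathcal B\Phi(\mathbf z)=\mathbb E\big[\Phi(\mathbf a)e^{\mathbf z^{\sf T}\mathbf a-\mathbf z^{\sf T}\mathbf z/2}\big],\qquad\mathbf z\in\mathbb C^N.$$
It maps Hermite polynomials to monomials, so it is an isometry into $L^2$ of the standard complex Gaussian measure. It maps $\mathbb E[\Phi\mid\Pi_V\mathbf a]$ to $\mathcal B\Phi(\Pi_V\mathbf z)$. Let $h=e^{it\mathsf Q}$ and let $b=\mathcal Bh$ be its one-dimensional transform. Then
$$\varphi(t)^2=\mathbb E\prod_k|b(W_k)|^2,\tag{5}$$
where $\mathbf W$ is circular Gaussian with covariance $\mathbf I-\boldsymbol\Sigma$. The integrand is now non-negative, so (4) applies.

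*Part (a).* We have $\Lambda_b(1)=1$. An index with $\rho_k=0$ contributes $|b(0)|^2\le\Lambda_b(\rho)$ to (5). Thus (4) and hypercontractivity give $\varphi(t)^2\le\Lambda_b(\rho)^n$.

Let $\mathcal H$ be the finite-dimensional space of complex functions that are constant on the cells of $\mathsf Q$. Put $s^2=\operatorname{Var}h(Z)$. Comparing adjacent cells gives $s^2\ge c\,d(t)^2$. It therefore suffices to prove that $\Lambda_{\mathcal Bh}(\rho)\le1-cs^2$ for every $h\in\mathcal H$ of unit norm.

For small $s$, write $h=h_0(1+\epsilon f)$. Here $h_0=\mathbb Eh(Z)$, $\epsilon=s/|h_0|$, and $f\in\mathcal H$ is centered with unit norm. Put $Y=\mathcal Bf(\sqrt\rho\,\zeta)$ and $p=2/\rho>2$. Then $\mathbb EY=\mathbb EY^2=0$ and $\mathbb E|Y|^p\le1$. Taylor expansion gives, uniformly in $f$,
$$\mathbb E|1+\epsilon Y|^p=1+\tfrac{p^2}4\epsilon^2\,\mathbb E|Y|^2+O(\epsilon^{\min(3,p)}).$$
If $f_j$ are the orthonormal Hermite coefficients of $f$, it follows that
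$$\Lambda_{\mathcal Bh}(\rho)=1-s^2+s^2\sum_{j\ge1}\rho^{j-1}|f_j|^2+o(s^2).$$
No such $f$ is linear, so $|f_1|^2\le1-c$ by compactness. The sum is therefore at most $1-c(1-\rho)$. This proves the claim for $s\le s_0$, with some $s_0>0$.

The unit-norm functions with $s\ge s_0$ form a compact set. None is an equality case of hypercontractivity, since $e^{wz}$ is the transform of $e^{wx-w^2/2}$. By continuity, $\Lambda_{\mathcal Bh}(\rho)\le1-c$ on this set.

*Part (b).* Choose a real rank-$r$ projection $\Pi$ with $\boldsymbol\Sigma\succeq\theta^2\Pi$. By subharmonicity, adding an independent circular Gaussian vector to $\mathbf W$ cannot decrease (5). We may thus increase its covariance to $\mathbf I-\theta^2\Pi$. The density of this law with respect to the standard one is at most
$$(1-\theta^2)^{-r}e^{-\theta^2\|\Pi\mathbf z\|^2}\le4e^{-\theta^2\|\Pi\operatorname{Im}\mathbf z\|^2}.$$
Write the last exponential as $\mathbb E\exp(i\sqrt2\,\theta\,\boldsymbol\xi^{\sf T}\operatorname{Im}\mathbf z)$ with $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\Pi)$. We obtain
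$$\varphi(t)^2\le4\,\mathbb E\prod_k|\chi(\theta\xi_k/\sqrt2)|,$$
where
$$\chi(\alpha):=\mathbb E\big[|b(\zeta)|^2e^{2i\alpha\operatorname{Im}\zeta}\big]=e^{-\alpha^2}\,\mathbb E\big[h(Z-\alpha)\overline{h(Z+\alpha)}\big].$$
To verify the last identity, note that both sides come from bounded sesquilinear forms on Gaussian $L^2$. On the functions $e^{w_1x-w_1^2/2}$ and $e^{w_2x-w_2^2/2}$, with $w_1,w_2$ real, both forms equal $e^{(w_1+\alpha)(w_2-\alpha)}$. Such functions span a dense subspace.

For small $|\alpha|$, the interval between $Z-\alpha$ and $Z+\alpha$ contains no threshold with probability at least $1/2$. It contains only the $j$-th threshold with probability at least $c|\alpha|$. Hence $|\chi(\alpha)|\le1-c|\alpha|d(t)^2$. For the remaining $\alpha$, we use the factor $e^{-\alpha^2}$ and $d(t)\le2$. Altogether,
$$|\chi(\alpha)|\le\exp\big(-c\,d(t)^2\min(|\alpha|,1)\big).$$
Apply (4) to $\boldsymbol\xi$, whose variances satisfy $\Pi_{kk}\le1$. The $k$-th factor is at most
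$$\Big(\mathbb E\,e^{-c\,d(t)^2\theta\min(|Z|/\sqrt2,1)}\Big)^{\Pi_{kk}}\le e^{-c'd(t)^2\theta\,\Pi_{kk}}.$$
Since $\sum_k\Pi_{kk}=r$, part (b) follows.

*Part (c).* We have $B=K^{-1/2}\sum_kf(\mathbf o_k^{\sf T}\mathbf a)$ with $f(x)=\mathsf Q(x)/\gamma-x$. This function is orthogonal to $1$ and $x$, and $\mathbb Ef(Z)^2=\kappa$. Let $\tilde f$ be a Hermite truncation of $f$, and let $\tilde B$ be the corresponding sum. Then $\|B-\tilde B\|_{L^2}=\|f-\tilde f\|_{L^2}$, which can be made arbitrarily small.

The variables $\tilde f'(\mathbf o_k^{\sf T}\mathbf a)$ are independent and centered. The Gaussian Poincaré inequality on $V$ and Jensen's inequality give
$$\operatorname{Var}\mathbb E[e^{i\tau\tilde B}\mid\Pi_V\mathbf a]\le\tau^2\,\mathbb E\|\Pi_V\nabla\tilde B\|^2=\tau^2\,\mathbb E\tilde f'(Z)^2\,\frac1K\sum_k\rho_k\to0.$$
The central limit theorem gives $\mathbb Ee^{i\tau B}\to e^{-\kappa\tau^2/2}$, which completes the proof. ∎

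Let $H$ be any real function of $\Pi_V\mathbf a$. Then $|\mathbb Ee^{it(F_{\mathbf O}-H)}|\le\varphi(t)$, and $d(t)\ge c|t|$ for $|t|\le t_0=\pi/\Delta_1$. Esseen's inequality [18] states that $\mathcal L(Y)\le C\int_{-t_0}^{t_0}|\mathbb Ee^{itY}|\,dt$. Therefore
$$\mathcal L(F_{\mathbf O}-H)\le Cn^{-1/2}\ \text{ in case (a)},\qquad\mathcal L(F_{\mathbf O}-H)\le C(\theta r)^{-1/2}\ \text{ in case (b)}.\tag{6}$$

## IV. Gradient Reconstruction Strategy

We now describe a decoder for $\delta>\delta_*$. Fix $\delta_1\in(\delta_*,\delta)$ and put $M_1=\lfloor\delta_1N\rfloor$.

The codebook $\mathcal C$ consists of matrices $S^{-1/2}\mathbf X'$ with at most $n_0=\lfloor(1+N^{-1/4})\lambda N\rfloor$ non-zero entries. In case (D), the non-zero entries of $\mathbf X'$ lie in the support of $P$. In case (C), they are multiples of $1/K$ whose absolute values sum to at most $4\lambda N$.

The odd part of $\mathsf Q$ is bounded and non-zero, so it is not linear. We can therefore fix an odd $j\ge3$ with $c_j=\mathbb E[\mathsf Q(Z)\mathrm{He}_j(Z)]\neq0$. The parameters $C_0,\tau,L$ below are chosen in Appendix D.

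**Procedure 1.**

1. *Subspace search.* Find $\mathbf G'\in\mathcal C$ such that $\sum_{m\le M_1}|y_m-F_{\mathbf G'}(\mathbf a_m)|\le C_0M_1$. Let $V$ be a $K$-dimensional subspace containing its columns. If no such matrix exists, choose $V$ arbitrarily.

2. *Separation.* Choose an orthonormal basis $\hat{\mathbf g}_1,\dots,\hat{\mathbf g}_K$ of $V$ that maximizes
$$\frac1{c_j(M-M_1)}\sum_{l=1}^K\sum_{m>M_1}y_m\mathrm{He}_j(\mathbf a_m^{\sf T}\hat{\mathbf g}_l).$$

3. *Aggregation.* Put $\hat X_{kn}=\sqrt S(\hat{\mathbf g}_k)_n$. Let $\hat u_n$ be $\sum_k\hat X_{kn}\mathbb 1\{|\hat X_{kn}|>\tau\}$, clipped to $[-L,L]$. Output $\hat{\mathbf v}=\hat{\mathbf u}/\sqrt{\lambda N}$.

## V. Performance Analysis

Assumptions 1 and 2 hold throughout this section.

### A. Reconstruction Error Below the Threshold

To compare a lattice variable with a Gaussian one, we must give it a density. We define the *reference observation* by $y_m=F_{\mathbf G}(\mathbf a_m)+\omega_m$, with independent $\omega_m$ chosen as follows.

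- If $\mathsf Q$ is not a lattice quantizer, then $\omega_m\sim\mathcal N(0,\sigma^2)$, as in (1).
- If $\mathsf Q$ is a lattice quantizer, then $\omega_m$ is uniform on $[-\Delta/2,\Delta/2]$. Rounding recovers the exact sum.

In both cases, (1) can be simulated from the reference observation. For $0<\eta\le1$, let $\tilde{\mathbf v}=\mathbf v+\sqrt{\eta/N}\,\mathbf z'$, where $\mathbf z'$ is an independent standard Gaussian vector.

**Theorem 1.** Let $\delta<\delta_*$.

(a) The normalized reference observation satisfies
$$\lim_{\eta\to0}\ \overline{\lim}\ \frac1N\,\mathbb E\,D\big(\mathrm{Law}(\bar{\mathbf y}\mid\mathbf A,\tilde{\mathbf v})\,\big\|\,\mathcal N(\mathbf A\tilde{\mathbf v},\kappa\mathbf I_M)\big)=0 .$$

(b) Any unit vectors $\hat{\mathbf g}_1,\dots,\hat{\mathbf g}_K$ computed from $(\mathbf A,\mathbf y)$ satisfy
$$\operatorname{Lim}\ \frac1K\sum_{k}\mathbb E\max_l(\hat{\mathbf g}_l^{\sf T}\mathbf g_k)^2=0.$$

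*Proof:* See Appendices A and B. ∎

**Theorem 2.** If $\delta<\delta_*$ and $(\delta,\kappa)$ is regular, then
$$\operatorname{Lim}\ \mathsf{NMSE}=\mathcal M_\lambda(\delta,\kappa)>0.$$

*Proof:* See Appendix C. ∎

In this range, no decoder improves on the Bussgang prediction, even if it sees the exact sum of one-bit messages. The quantizer enters only through $\kappa$. Since $\kappa/(1+\kappa)=\min_c\mathbb E(Z-c\,\mathsf Q(Z))^2$, the Lloyd–Max quantizer used in [1] minimizes $\kappa$ for a given number of levels.

### B. Reconstruction Error Above the Threshold

**Theorem 3.** If $\delta>\delta_*$, then Procedure 1 with suitable parameters satisfies
$$\operatorname{Lim}\ \mathbb E\min_{\pi}\frac1K\sum_k\|\hat{\mathbf g}_{\pi(k)}-\mathbf g_k\|^2=0,\qquad\operatorname{Lim}\ \mathbb E\|\hat{\mathbf v}-\mathbf v\|^2=0,$$
where $\pi$ ranges over permutations.

*Proof:* See Appendix D. ∎

The Bussgang model predicts a positive error at every $\delta$, so it fails above the threshold. In this range, summation also fails to conceal the list of local gradients from a PS with unlimited computing power.

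**Remark 1 (Interpretation of the Constant):** The following count is informal and is not used as a proof. Locating a non-zero entry costs about $\ln K$ nats. Predicting the sum of $K$ messages within $O(1)$ requires amplitudes to precision $1/K$, which costs another $\ln K$ nats in case (C). One measurement supplies $\frac12\ln K$ nats. The ratio is four in case (C) and two in case (D).

### C. Number of Groups

**Corollary 1.** Split the devices into a fixed number $J$ of equal groups. Suppose that the PS observes (1) for each group, with independent noise. If $J>\delta_*/\delta$, then $\operatorname{Lim}\mathsf{NMSE}=0$. If $J<\delta_*/\delta$ and $(\delta,\kappa)$ is regular for $\lambda/J$, then $\operatorname{Lim}\mathsf{NMSE}=\mathcal M_{\lambda/J}(\delta,\kappa)>0$.

*Proof:* Each group is an instance of the model with $K/J$ devices and parameter $\lambda/J$. Given $\mathbf A$, the errors of the conditional means are independent and centered. Hence the overall normalized error equals that of one group. Apply Theorems 2 and 3. ∎

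For continuous amplitudes, the critical number of groups is thus $4KS/M$, whatever the number of quantization bits.

## VI. Conclusion

For independent sparse gradients in the iterated limit, we have found the minimum error of aggregate-and-estimate reconstruction at almost every measurement ratio. It equals the Bussgang prediction below an explicit threshold and vanishes above it. The analysis does not cover correlated gradients, the critical ratio itself, or rates of convergence in $K$. It also remains open whether a polynomial-time decoder can improve on the Bussgang prediction above the threshold.

## Appendix A: Overlap of a Posterior Sample

We call $\mathbf G$ *typical*, and write $\mathbf G\in\mathcal T$, if the following conditions hold for all $k$.

1. $\|\mathbf G^{\sf T}\mathbf G-\mathbf I\|_{\rm op}\le N^{-1/4}$.
2. $\big||\operatorname{supp}\mathbf g_k|-S\big|\le N^{-1/4}S$.
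3. $\sum_nX_{kn}^4\le2m_4S$, where $m_4$ is the fourth moment of $P$.
4. $\#\{n:0<|X_{kn}|\le x\}\le\big(P([-x,x])+N^{-1/4}\big)S$ for all $x>0$.

Chebyshev's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality give $\mathbb P(\mathcal T)=1-o_N(1)$.

For unit vectors $\mathbf e,\mathbf e'$, we have
$$\mathbb P\big(\mathsf Q(\mathbf e^{\sf T}\mathbf a)\ne\mathsf Q(\mathbf e'^{\sf T}\mathbf a)\big)\le C\|\mathbf e-\mathbf e'\|.\tag{7}$$
To see this, assume $\|\mathbf e-\mathbf e'\|\le1/2$ and condition on the component of $\mathbf a$ orthogonal to $\mathbf e$. A given threshold separates the two projections only if $\mathbf e^{\sf T}\mathbf a$ lies in an interval of expected length at most $C\|\mathbf e-\mathbf e'\|$.

For typical $\mathbf G$, put $\mathbf O=\mathbf G(\mathbf G^{\sf T}\mathbf G)^{-1/2}$. By (7), $F_{\mathbf G}(\mathbf a)=F_{\mathbf O}(\mathbf a)$ except with probability $o_N(1)$, uniformly on $\mathcal T$. Thus Proposition 1 and (6) apply to $F_{\mathbf G}$ with an additive error $o_N(1)$.

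**Lemma 1.** Fix a subspace $V$ of dimension at most $K$, and put $\boldsymbol\Sigma_{\mathbf G}=\mathbf G^{\sf T}(\mathbf I-\Pi_V)\mathbf G$. The following bounds hold uniformly in $V$.

(a) For $\epsilon>0$, we have $\mathbb P(\mathcal T,\ \|\Pi_V\mathbf G\|_F^2\ge\epsilon K)\le C^NK^{-cN}$.

(b) For $\epsilon_0>0$, there are $\epsilon_1>0$ and an event $\mathcal S$ determined by the supports such that
$$\mathcal T\cap\{\operatorname{tr}\boldsymbol\Sigma_{\mathbf G}\le\epsilon_1K\}\subset\mathcal S,\qquad\mathbb P(\mathcal S)\le C^NK^{-(1-\epsilon_0)\lambda N}.$$

(c) In case (C), for $0<\beta<1$, we have $\mathbb E[\mathbb 1_{\mathcal T}(\det\boldsymbol\Sigma_{\mathbf G})^{-\beta S/2}\mid\text{supports}]\le C^N$.

*Proof:* Fix $\tau>0$. For $\mathbf x\in V$ with $\|\mathbf x\|\le2$, put $T(\mathbf x)=\{n:|x_n|>\tau/\sqrt S\}$. This set has at most $4S/\tau^2$ elements. It is determined by the signs of $2N$ affine functions on $V$, so there are at most $(CN)^K$ such sets.

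For $b>0$, the probability that $\operatorname{supp}\mathbf g_k$ meets one of these sets in at least $bS$ indices is at most $(CN)^K2^{4S/\tau^2}(\lambda/K)^{bS}$. These events are independent over $k$. Hence
$$\mathbb P(\text{at least }b'K\text{ of them occur})\le C^NK^{-bb'\lambda N}.\tag{8}$$
Below, $\mathbf G$ is typical, $\mathbf x=\Pi_V\mathbf g_k$, and $n_k=|\operatorname{supp}\mathbf g_k\cap T(\mathbf x)|$.

(a) At least $\epsilon K/4$ indices satisfy $\mathbf g_k^{\sf T}\mathbf x\ge\epsilon/2$. The coordinates outside $T(\mathbf x)$ contribute at most $2\tau$ to this inner product. With $\tau=\epsilon/8$, the restriction of $\mathbf g_k$ to $T(\mathbf x)$ therefore has norm at least $\epsilon/8$. Condition 3 and the Cauchy–Schwarz inequality give $n_k\ge(\epsilon/8)^4S/(2m_4)$. Now apply (8).

(b) At least $(1-\sqrt{\epsilon_1})K$ indices satisfy $\|\mathbf g_k-\mathbf x\|^2\le\sqrt{\epsilon_1}$. Each $n\notin T(\mathbf x)$ with $|X_{kn}|>2\tau$ contributes at least $\tau^2/S$ to this squared norm. Thus
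$$n_k/S\ge1-P([-2\tau,2\tau])-\sqrt{\epsilon_1}/\tau^2-o_N(1).$$
Choose $\tau$ and then $\epsilon_1$ small, and apply (8) with $bb'\ge1-\epsilon_0$.

(c) We have $\det\boldsymbol\Sigma_{\mathbf G}=\prod_k\ell_k^2$, where $\ell_k$ is the distance from $\mathbf g_k$ to $V+\operatorname{span}(\mathbf g_1,\dots,\mathbf g_{k-1})$. Condition on the supports, which we may assume satisfy condition 2, and on the preceding gradients. Put $n=|\operatorname{supp}\mathbf g_k|$.

The $n$ non-zero amplitudes have joint density at most $C^n$. If $\ell_k\le x$ and $\|\mathbf g_k\|\le2$, they lie in a fixed product of two balls. One has dimension $2K$ and radius $2\sqrt S$, and the other has dimension $n-2K$ and radius $x\sqrt S$. This event has probability at most $(Cx)^{n-2K}$.

Since $n-2K\ge(1+\beta)S/2$, integration bounds the conditional expectation of $\mathbb 1\{\|\mathbf g_k\|\le2\}\ell_k^{-\beta S}$ by $C^S$. Apply this bound for $k=K,\dots,1$ in turn, and use $KS=\lambda N$. ∎

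Let $\mathcal F_m$ be generated by $\tilde{\mathbf v}$ and the first $m$ pairs $(\mathbf a_i,y_i)$ of the reference observation. Let $\mathbf G'$ be a conditionally independent sample from the law of $\mathbf G$ given $\mathcal F_m$, and let $V'$ be its column span. The next proof uses a likelihood truncation of the kind familiar from all-or-nothing transitions [19].

**Lemma 2.** Let $\delta<\delta_*$ and fix $\epsilon,\eta>0$. For all sufficiently large $K$,
$$\max_{0\le m\le M}\mathbb P\big(\|\Pi_{V'}\mathbf G\|_F^2\ge\epsilon K\big)=o_N(1).$$

*Proof:* Put $\mathbf w=(\sqrt N\tilde{\mathbf v},y_1,\dots,y_m)$. With probability $1-o_N(1)$, it satisfies $\|\tilde{\mathbf v}\|^2\le3$ and $\sum_{i\le m}y_i^2\le CKN$. A ball of radius $R$ in any dimension has volume at most $e^{\pi R^2}$. Hence this region has volume at most $C^NK^{m/2}$. After enlarging $C$, the density of $\mathbf w$ therefore satisfies
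$$p(\mathbf w\mid\mathbf A)\ge C^{-N}K^{-m/2}$$
with probability $1-o_N(1)$.

Let $\mathbb E^\otimes$ denote expectation with $\mathbf G,\mathbf G'$ drawn independently from the prior. Relative to these priors and Lebesgue measure, the density of $(\mathbf G,\mathbf G',\mathbf w)$ given $\mathbf A$ is
$$p(\mathbf w\mid\mathbf G,\mathbf A)\,p(\mathbf w\mid\mathbf G',\mathbf A)/p(\mathbf w\mid\mathbf A).$$
Integrate the numerator over $\mathbf w$ and average over $\mathbf A$. The first $N$ coordinates contribute at most $C^N$. Each remaining coordinate contributes the mean of the density of $\omega_1-\omega_2$ at $F_{\mathbf G}(\mathbf a)-F_{\mathbf G'}(\mathbf a)$. This mean is at most $C\mathcal L_*$, where $\mathcal L_*=\mathcal L(F_{\mathbf G}(\mathbf a)-F_{\mathbf G'}(\mathbf a))$ is computed with $\mathbf G,\mathbf G'$ fixed.

For $\mathcal E=\mathcal T\cap\{\|\Pi_{V'}\mathbf G\|_F^2\ge\epsilon K\}$, we conclude that
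$$\mathbb P(\mathcal E)\le o_N(1)+C^N\,\mathbb E^\otimes\big[\mathbb 1_{\mathcal E}(\sqrt K\mathcal L_*)^m\big].\tag{9}$$
The function $F_{\mathbf G'}$ depends only on $\Pi_{V'}\mathbf a$. Under $\mathbb E^\otimes$, the subspace $V'$ is independent of $\mathbf G$. We may therefore use (6) and Lemma 1 with $V=V'$.

Choose $\epsilon_0>0$ with $\delta<(1-2\epsilon_0)\delta_*$, and take $\epsilon_1$ from Lemma 1(b).

*The part where $\operatorname{tr}\boldsymbol\Sigma_{\mathbf G}>\epsilon_1K$.* At least $\epsilon_1K/4$ indices satisfy $\rho_k\le1-\epsilon_1/4$. By (6), $\sqrt K\mathcal L_*\le C$. By Lemma 1(a), the contribution to (9) is at most $C^NK^{-cN}$.

*The remaining part, in case (D).* We use $\mathcal L_*\le1$ and Lemma 1(b). The contribution is at most $C^NK^{(\delta/2-(1-\epsilon_0)\lambda)N}$.

*The remaining part, in case (C).* Put $r=\lceil\epsilon_0K\rceil$, and let $\theta^2\le2$ be the $r$-th largest eigenvalue of $\boldsymbol\Sigma_{\mathbf G}$. Apply the second bound in (6) with $\min(\theta/2,K^{-1/2})$ in place of $\theta$. This gives
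$$\mathcal L_*\le C\min\Big\{1,\ \max\big((\theta K)^{-1/2},K^{-1/4}\big)\Big\}\le C(\theta K)^{-1/4}.$$
Also, $\det\boldsymbol\Sigma_{\mathbf G}\le2^K\min(1,\theta^{2(K-r)})$, and $K-r\ge(1-2\epsilon_0)K$ for large $K$. With $\beta=\delta/(4\lambda(1-2\epsilon_0))<1$, we obtain
$$(\sqrt K\mathcal L_*)^m\le C^N(K/\theta)^{\delta N/4}\le C^NK^{\delta N/4}(\det\boldsymbol\Sigma_{\mathbf G})^{-\beta S/2}.$$
Apply Lemma 1(c) given the supports, and then Lemma 1(b). The contribution is at most $C^NK^{(\delta/4-(1-\epsilon_0)\lambda)N}$.

In every case, the exponent of $K$ is a negative multiple of $N$, and $C$ does not depend on $K$. The contributions thus vanish for large fixed $K$, uniformly in $m$. ∎

## Appendix B: Proof of Theorem 1

*Part (a).* Let $\pi_m$ be the density of $\bar y_{m+1}$ given $\mathcal F_m$ and $\mathbf a=\mathbf a_{m+1}$. Let $\nu$ be the density of $\mathcal N(\mathbf a^{\sf T}\tilde{\mathbf v},\kappa)$. By the chain rule, the expected divergence in the theorem equals $\sum_{m<M}\mathbb ED(\pi_m\|\nu)$. We first prove that
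$$\lim_{\eta\to0}\overline{\lim}\ \max_m\mathbb E\|\pi_m-\nu\|_{L^2(\mathbb R)}^2=0.\tag{10}$$

Write $\langle\cdot\rangle$ for the posterior average given $\mathcal F_m$, and use hats for characteristic functions. Then
$$\hat\pi_m(\tau)=\hat\omega(t)\,\langle e^{itF_{\mathbf G}(\mathbf a)}\rangle,\qquad t=\tau/(\gamma\sqrt K).$$
Fix $\epsilon\le1/10$ and $T>0$, and take $K$ large. By Lemma 2, with probability $1-o_N(1)$, the matrix $\mathbf G$ is typical and $\sum_k\|\Pi_{V'}\mathbf o_k\|^2\le2\epsilon K$.

*High frequencies.* On this event, at least half of the $\rho_k$ are at most $1/2$. The row $\mathbf a$ is independent of $(\mathbf G,\mathbf G')$. Proposition 1(a) therefore gives
$$\mathbb E|\hat\pi_m(\tau)|^2=|\hat\omega(t)|^2\,\mathbb Ee^{it(F_{\mathbf G}(\mathbf a)-F_{\mathbf G'}(\mathbf a))}\le|\hat\omega(t)|^2\big(e^{-cKd(t)^2}+o_N(1)\big),$$
where $c$ depends only on $\mathsf Q$. The last error is uniform in $t$, and its integral is $o_N(1)$ because $\hat\omega\in L^2$.

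Partition the $t$-axis into intervals $I_l$ of length $2\pi/\Delta_1$, centered at $t_l=2\pi l/\Delta_1$. On $I_l$ we have $d(t)\ge c|t-t_l|$. Hence $I_l$ contributes at most $C\sup_{I_l}|\hat\omega|^2$ to the integral in $\tau$. These bounds are summable in $l$.

For each $l\ne0$, the contribution tends to zero as $K\to\infty$. If $d(t_l)>0$, then $d$ is bounded below on $I_l$. If $d(t_l)=0$, then $\mathsf Q$ is a lattice quantizer and $t_l$ is a non-zero multiple of $2\pi/\Delta$, so $\hat\omega(t_l)=0$. Only $I_0$ remains, and
$$\overline{\lim}\ \max_m\int_{|\tau|>T}\mathbb E|\hat\pi_m-\hat\nu|^2\,d\tau\le C\int_{|\tau|>T}e^{-c\tau^2}d\tau.$$
These constants do not depend on $\eta$, $\epsilon$ or $T$.

*Low frequencies.* For $|\tau|\le T$, we have $\hat\omega(t)\to1$ uniformly as $K\to\infty$. Put
$$\Xi_{\mathbf G}=e^{itF_{\mathbf G}(\mathbf a)}-e^{-\kappa\tau^2/2}e^{i\tau\mathbf a^{\sf T}\mathbf v}.$$
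Then $\mathbb E|\langle\Xi_{\mathbf G}\rangle|^2=\mathbb E\,\Xi_{\mathbf G}\overline{\Xi_{\mathbf G'}}$. Let $\mathbf v_{\mathbf O}=K^{-1/2}\sum_k\mathbf o_k$. For typical $\mathbf G$, up to an error $o_N(1)$ in $L^2$,
$$\Xi_{\mathbf G}=e^{i\tau\mathbf a^{\sf T}\mathbf v_{\mathbf O}}\big(e^{i\tau B}-e^{-\kappa\tau^2/2}\big).$$
Condition on the projection of $\mathbf a$ onto $V''=V'+\operatorname{span}(\mathbf v_{\mathbf O})$. This fixes the first factor and the bounded variable $\Xi_{\mathbf G'}$. Moreover, $\sum_k\|\Pi_{V''}\mathbf o_k\|^2\le2\epsilon K+1$.

Since $\epsilon$ is arbitrary, Proposition 1(c) gives $\overline{\lim}\,\mathbb E|\langle\Xi_{\mathbf G}\rangle|^2=0$, uniformly in $m$ and $|\tau|\le T$. By Jensen's inequality,
$$\mathbb E\big|\langle e^{i\tau\mathbf a^{\sf T}\mathbf v}\rangle-e^{i\tau\mathbf a^{\sf T}\tilde{\mathbf v}}\big|^2\le\tau^2\eta.$$
The low frequencies thus contribute at most $CT^3\eta$ in the limit. Letting $\eta\to0$ and then $T\to\infty$ proves (10) by Plancherel's identity.

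*From $L^2$ distance to divergence.* Put $x=\bar y_{m+1}-\mathbf a^{\sf T}\tilde{\mathbf v}$, and write
$$D(\pi_m\|\nu)=\int\big[\pi_m\ln(\pi_m/\nu)-\pi_m+\nu\big].$$
On $|x|\le R$, the integrand is at most $(\pi_m-\nu)^2/\nu$. Elsewhere, we use $\pi_m\ln\pi_m\le2(\pi_m-\nu)^2+2\nu^2$ and $-\ln\nu\le C(1+x^2)$. Hence
$$\mathbb ED(\pi_m\|\nu)\le C_R\,\mathbb E\|\pi_m-\nu\|_{L^2}^2+C\,\mathbb E[(1+x^2)\mathbb 1\{|x|>R\}]+Ce^{-cR^2}.$$
We have $\limsup_N\mathbb Ex^4\le C$, uniformly in $K$ and $\eta$. Indeed, $F_{\mathbf O}$ is a sum of independent bounded centered terms, $F_{\mathbf G}$ is bounded for fixed $K$, and $\mathbb E\|\tilde{\mathbf v}\|^4\le C$. Applying (10) and then letting $R\to\infty$ proves part (a).

*Part (b).* It suffices to consider estimators based on $\mathcal F_M$ and independent randomness, with $\eta=1$. Let $V$ be the span of the estimates, and put $\boldsymbol\Gamma=\mathbb E[\mathbf G\mathbf G^{\sf T}\mid\mathcal F_M]$. Then
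$$\sum_k\mathbb E\max_l(\hat{\mathbf g}_l^{\sf T}\mathbf g_k)^2\le\mathbb E\operatorname{tr}(\Pi_V\boldsymbol\Gamma)\le\big(K\,\mathbb E\|\boldsymbol\Gamma\|_F^2\big)^{1/2}=\big(K\,\mathbb E\|\mathbf G^{\sf T}\mathbf G'\|_F^2\big)^{1/2}.$$
The matrix $\mathbf G'$ has the same law as $\mathbf G$, so it is typical with probability $1-o_N(1)$. By Lemma 2, $\|\mathbf G^{\sf T}\mathbf G'\|_F^2\le2\epsilon K$ with probability $1-o_N(1)$. Its second moment is bounded in $N$. The right side is therefore at most $K\sqrt{2\epsilon}+o_N(1)$, and $\epsilon$ is arbitrary. ∎

## Appendix C: Proof of Theorem 2

We convert an estimator for either model into an estimator for the other. In the spirit of the blowing-up method [20], we first produce a list of candidates and then select one using fresh rows. Since $\|\mathbf v\|$ and $\|\mathbf v^\circ\|$ concentrate at one and have bounded moments, we may restrict estimates to the ball of radius two at a cost of $o_N(1)$.

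**Selection.** Fix $\beta,\epsilon>0$. Suppose that we have a list of candidates and about $\beta N$ fresh rows from (1) or (2). Let $\mathbf b$ be the average of $\bar y_m\mathbf a_m$, or of $y_m^\circ\mathbf a_m$, over these rows. Select the candidate $\mathbf x$ that minimizes $\|\mathbf x\|^2-2\mathbf x^{\sf T}\mathbf b$.

Condition on a typical $\mathbf G$, or on $\mathbf v^\circ$ with $\|\mathbf v^\circ\|\le2$. The mean of $\mathbf b$ equals the target up to $o_N(1)$, because $\mathbb E[\mathsf Q(\mathbf e^{\sf T}\mathbf a)\mathbf a]=\gamma\mathbf e$ for unit $\mathbf e$. The normalized observations are sub-Gaussian, uniformly in $K$. For (1), this follows from Hoeffding's inequality for $F_{\mathbf O}$ and from (7), once $N$ is large.

Bernstein's inequality and a union bound now give a constant $\alpha_0(\beta,\epsilon)>0$ with the following property. If the list has at most $e^{\alpha_0N}$ elements, the expected squared error of the selection exceeds that of the best candidate by at most $\epsilon+o_N(1)$.

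**Perturbation.** For $0<s<\kappa$ and a Borel set $\Omega\subset\mathbb R^M$, put $p_\Omega(\mathbf x)=\mathbb P(\mathbf x+\sqrt s\,\mathbf z\in\Omega)$. The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio, gives
$$p_\Omega(\mathbf x')\ge p_\Omega(\mathbf x)^2e^{-\|\mathbf x-\mathbf x'\|^2/s}.\tag{11}$$

**Coupling.** Binomial$(K,\lambda/K)$ and Poisson$(\lambda)$ variables can be coupled with mean absolute difference at most $\lambda^2/K$. This gives a coupling with $\mathbb E\|\tilde{\mathbf v}-\mathbf v^\circ\|^2\le\eta+\lambda/K$. We always draw $\mathbf v^\circ$ from its conditional law given $\tilde{\mathbf v}$, independently of all other variables.

We choose the parameters in this order: $s,\beta,\epsilon$, then a small $\alpha$, then a small $\eta$, and finally large $K$ and $N$. The constants in $O(\sqrt\epsilon)$ below do not depend on these choices, and $C_s$ depends only on $s$ and the model.

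**Lower bound.** Let $f(\mathbf A,\bar{\mathbf y})$ be an estimator for the reference observation, with risk $\mathcal R$. Put
$$r=\mathbb E[\|f-\tilde{\mathbf v}\|^2\mid\mathbf A,\tilde{\mathbf v}],\qquad\Omega=\{\mathbf x:\|f(\mathbf A,\mathbf x)-\tilde{\mathbf v}\|^2\le(1+\epsilon)r\}.$$
By Markov's inequality, $\Omega$ has conditional probability at least $\epsilon/2$. Let $D$ be the conditional divergence in Theorem 1(a). By data processing, the measure of $\Omega$ under $\mathcal N(\mathbf A\tilde{\mathbf v},\kappa\mathbf I)$ is at least $e^{-2(D+\ln2)/\epsilon}$. Hence, with probability at least $1-\epsilon$, this measure is at least $e^{-\alpha N}$ and $\|\mathbf A(\tilde{\mathbf v}-\mathbf v^\circ)\|^2\le\alpha N$.

On this event, the set $\{p_\Omega\ge e^{-\alpha N}/2\}$ has measure at least $e^{-\alpha N}/2$ under $\mathcal N(\mathbf A\tilde{\mathbf v},(\kappa-s)\mathbf I)$. By Gaussian concentration, a sample from this law lies within $\sqrt{8\kappa\alpha N}$ of the set with probability $1-o_N(1)$. By (11), the linear observation $\mathbf y^\circ=\mathbf A\mathbf v^\circ+\sqrt{\kappa-s}\,\mathbf z$ then satisfies $p_\Omega(\mathbf y^\circ)\ge e^{-C_s\alpha N}$.

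Form the list $f(\mathbf A,\mathbf y^\circ+\sqrt s\,\mathbf z_i)$ for $i\le e^{2C_s\alpha N}$, with independent standard Gaussian vectors $\mathbf z_i$. With probability at least $1-2\epsilon$, it contains a vector whose squared distance from $\tilde{\mathbf v}$ is at most $(1+\epsilon)r$.

Take $2C_s\alpha\le\alpha_0$ and apply the selection step. We obtain an estimator for the linear model $(\delta+\beta,\kappa-s)$ with risk at most $\mathcal R+O(\sqrt\epsilon)$. If this pair is regular, letting $\epsilon\to0$ gives
$$\liminf_K\liminf_N\mathsf{NMSE}\ge\mathcal M_\lambda(\delta+\beta,\kappa-s).$$

**Upper bound.** We use the first $\lfloor(\delta-\beta)N\rfloor$ rows. Talagrand's inequality [21] states that $W_2^2(\mu,\nu)\le2\kappa D(\mu\|\nu)$ when $\nu$ is Gaussian with covariance $\kappa\mathbf I$. It couples the normalized reference observation to $\mathbf A\tilde{\mathbf v}+\sqrt\kappa\,\mathbf z$, with $\mathbf z$ independent of $(\mathbf A,\tilde{\mathbf v})$.

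The normalized observation (1) differs from the reference one by $O(N/K)$ in mean squared norm. Put $\mathbf y^\circ=\mathbf A\mathbf v^\circ+\sqrt\kappa\,\mathbf z$. By Theorem 1(a), the observation (1) satisfies $\|\bar{\mathbf y}-\mathbf y^\circ\|^2\le\alpha N$ with probability at least $1-\epsilon$.

Let $f$ be the optimal estimator for the linear model $(\delta-\beta,\kappa+s)$, projected onto the ball. Put
$$r=\mathbb E\big[\|f(\mathbf A,\mathbf y^\circ+\sqrt s\,\mathbf z_1)-\mathbf v^\circ\|^2\mid\mathbf A,\mathbf y^\circ,\mathbf v^\circ\big],$$
and let $\Omega=\{\mathbf x:\|f(\mathbf A,\mathbf x)-\mathbf v^\circ\|^2\le(1+\epsilon)r\}$. Then $p_\Omega(\mathbf y^\circ)\ge\epsilon/2$. By (11), $p_\Omega(\bar{\mathbf y})\ge e^{-C_s\alpha N}$ with probability at least $1-\epsilon$.

Form the list $f(\mathbf A,\bar{\mathbf y}+\sqrt s\,\mathbf z_i)$ as before, and select with the unused rows. If $(\delta-\beta,\kappa+s)$ is regular, letting $\epsilon\to0$ gives
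$$\overline{\lim}\ \mathsf{NMSE}\le\mathcal M_\lambda(\delta-\beta,\kappa+s).$$

Finally, let $s,\beta\to0$ along regular pairs in both bounds. The continuity of $\mathcal M_\lambda$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

Fix $\epsilon>0$ and condition on a typical $\mathbf G$.

**Step 1.** A matrix in $\mathcal C$ has at most $(CK)^{n_0}$ possible supports. For each support, there are at most $C^{n_0}$ choices of values in case (D) and $(CK)^{n_0}$ in case (C). Thus
$$|\mathcal C|\le C^NK^{\delta_*N/2}.$$
Put $\mathbf G^\circ=\mathbf G$ in case (D). In case (C), obtain $\mathbf G^\circ$ by rounding each $X_{kn}$ toward zero to a multiple of $1/K$. Then $\mathbf G^\circ\in\mathcal C$ and $\|\mathbf g_k-\mathbf g_k^\circ\|\le2/K$.

By (7), $\mathbb E|y_m-F_{\mathbf G^\circ}(\mathbf a_m)|\le C_0-1$ for a constant $C_0$ independent of $K$. By Chebyshev's inequality, $\mathbf G^\circ$ passes the test with probability $1-o_N(1)$.

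Now let $\mathbf G'\in\mathcal C$ have a column span $V'$ with $\|(\mathbf I-\Pi_{V'})\mathbf O\|_F^2>\epsilon K$. At least $\epsilon K/2$ indices satisfy $\rho_k\le1-\epsilon/2$. By (6),
$$\mathbb E\,e^{-|y_m-F_{\mathbf G'}(\mathbf a_m)|}\le C/\sqrt K.$$
Markov's inequality shows that $\mathbf G'$ passes with probability at most $(Ce^{C_0}/\sqrt K)^{M_1}$. The union bound over $\mathcal C$ is $C^NK^{(\delta_*-\delta_1)N/2}$, which vanishes for large fixed $K$. With probability $1-o_N(1)$, the selected subspace therefore satisfies
$$\|(\mathbf I-\Pi_V)\mathbf O\|_F^2\le\epsilon K.\tag{12}$$

**Step 2.** For a unit vector $\mathbf x$, we have
$$\mathbb E[F_{\mathbf O}(\mathbf a)\mathrm{He}_j(\mathbf a^{\sf T}\mathbf x)]=c_j\sum_k(\mathbf o_k^{\sf T}\mathbf x)^j.$$
The rows used in Step 2 are independent of $V$. On $V$, the corresponding empirical average is a polynomial in $K$ variables, and each coefficient has variance $o_N(1)$. Uniformly over orthonormal bases $(\mathbf x_l)$ of $V$, the objective is thus within $\epsilon$ of
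$$\sum_{k,l}b_{kl}^j,\qquad b_{kl}=\mathbf o_k^{\sf T}\mathbf x_l,$$
with probability $1-o_N(1)$. The rows and columns of $(b_{kl})$ have norm at most one.

The singular values of $\Pi_V\mathbf O$ lie in $[0,1]$. By (12), their sum is at least $(1-\epsilon)K$. The polar decomposition therefore gives a basis with $\sum_lb_{ll}\ge(1-\epsilon)K$. For this basis,
$$\sum_kb_{kl}^j\ge b_{ll}^j-(1-b_{ll}^2)\ge1-(j+2)(1-b_{ll}).$$
It follows that the selected basis satisfies $\sum_{k,l}b_{kl}^j\ge(1-(j+3)\epsilon)K$.

For the selected basis, put $t_l=\max_k\max(b_{kl},0)$. Since $j$ is odd and at least three, $\sum_kb_{kl}^j\le t_l$. Hence $\sum_l(1-t_l)\le(j+3)\epsilon K$.

The indices $l$ with $t_l>3/4$ have distinct maximizers $k$, because each row has norm at most one. For these pairs, $\|\hat{\mathbf g}_l-\mathbf o_k\|^2=2(1-t_l)$. At most $4(j+3)\epsilon K$ indices remain. After relabeling, we obtain
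$$\sum_k\|\hat{\mathbf g}_k-\mathbf g_k\|^2\le C_1\epsilon K,\tag{13}$$
where $C_1$ depends only on $j$. The exceptional events have probability $o_N(1)$, and the error has bounded second moment. This proves the first assertion.

**Step 3.** By (13), at most $C_1\epsilon\lambda N/\tau^2$ coordinates $n$ satisfy $\sum_k(\hat X_{kn}-X_{kn})^2>\tau^2$. At every other coordinate, thresholding removes all entries with $X_{kn}=0$. It leaves an error of at most $2\tau$ in each remaining entry.

Put $u_n=\sum_kX_{kn}$, so that $\mathbf v=\mathbf u/\sqrt{\lambda N}$. The number of non-zero terms in $u_n$ has second moment at most $\lambda+\lambda^2$, and $\mathbb Eu_n^4\le\lambda m_4+3\lambda^2$. Therefore
$$\overline{\lim}\ \frac1N\mathbb E\|\hat{\mathbf u}-\mathbf u\|^2\le8\tau^2(\lambda+\lambda^2)+\frac{8L^2C_1\epsilon\lambda}{\tau^2}+\frac{2(\lambda m_4+3\lambda^2)}{L^2}.$$
Since $\epsilon$ is arbitrary, the middle term can be dropped. Letting $\tau\to0$ and $L\to\infty$ sufficiently slowly with $K$ proves the second assertion. ∎
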